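# Acyclic Overlays with Multipath Routing Achieve a Constant Fraction of Broadcast Capacity on Every Undirected Underlay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broadcasting is simplest on an acyclic overlay, where packets can be delivered in order, without coding, and with one queue per neighbor. How much rate is lost by insisting on such an overlay? We study this question when the designer chooses the overlay and may split a connection over several underlay routes. We prove that on every undirected underlay, with arbitrary upload and download limits, some acyclic overlay achieves a constant fraction of the best rate of any overlay. Without those limits, it achieves a constant fraction of the minimum cut, and hence of the network coding capacity. The constant is absolute, though very small. The main step is a new approximate max-flow min-cut theorem for flows that each node draws from its predecessors, which we combine with the recent strong thin tree theorem. On directed underlays with $n$ receivers we bound the loss by $O(\log n)$. In contrast, overlays with boundedly many parents per node, such as trees, can lose a factor $\Omega(\log n/\log\log n)$ even on undirected underlays.

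## I. Introduction

Live streaming systems deliver content from one source to many users through an overlay, a set of unicast connections carried by a physical underlay. The overlay determines both the rate that can be reached and how hard it is to reach it.

For a given overlay, Edmonds [1] showed that packing spanning trees attains the minimum cut. Massoulié *et al.* [2] obtained this rate by local forwarding when each overlay link has its own capacity. Ho and Viswanathan [3] handled shared capacities using network coding and a queue for every receiver.

Zhang, Chen, Li and Huang [4] observed that on an *acyclic* overlay only the cuts around single nodes matter. From this they derived an algorithm with per-neighbor queues for arbitrary underlay constraints. Sinha *et al.* [5] gave an optimal in-order policy for acyclic wireless networks, and showed that in-order delivery can lose capacity when there are cycles.

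These guarantees are relative to the acyclic overlay that is supplied. They leave open whether a good one exists. Beaumont *et al.* [6] proved that acyclic overlays retain $5/7$ of the optimum in a model with access limits and firewalls but no bottlenecks inside the network. On undirected underlays, Li, Li and Lau [7] reached half the minimum cut by packing trees, but the union of those trees generally has cycles. A thin spanning tree [8]–[10], routed using the multicommodity flow-cut gap [11], gives an acyclic overlay that loses a factor $O(\log n)$. We know of no better earlier bound for general undirected underlays.

We allow the designer to choose the connections and their underlay routes, and make the following contributions.

1. We prove that if a tree of unit demands in an undirected graph satisfies the cut condition, then all nodes can simultaneously draw one unit from their predecessors with constant congestion (Theorem 1). Routing the tree demands themselves can need unbounded congestion. The proof uses only linear programming duality and elementary metric geometry.
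2. We deduce that acyclicity costs only a constant factor on every undirected underlay, with arbitrary access limits (Theorem 2). This step uses the strong thin tree theorem [9]. Using the earlier theorem [8] instead gives a factor $\mathrm{poly}(\log\log n)$.
3. We show that acyclicity costs $O(\log n)$ on every directed underlay (Theorem 3).

The constant in Theorem 2 is far too large for engineering use, and the overlay is computed centrally. Section VI shows that route choice and many parents per node are both necessary. Table I compares the results. There, $B$ is the best overlay rate and $\lambda$ is the minimum cut.

**Table I. Guaranteed broadcast rates.**

| Reference | Bottlenecks | Acyclic? | Rate |
|---|---|---|---|
| [4], [5] | shared capacities | assumed | optimum of the given overlay |
| [6] | access links, firewalls | yes | $5B/7$ |
| [7] | undirected links | no | $\lambda/2$ |
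| [9] with [11] | undirected links | yes | $\Omega(\lambda/\log n)$ |
| This work | undirected links | yes | $\Omega(\lambda)$ |
| This work | undirected and access links | yes | $\Omega(B)$ |
| This work | directed and access links | yes | $\Omega(B/\log n)$ |

## II. Problem Setting and Notations

The underlay is a finite graph of routers with rational link capacities. In an *undirected* underlay the two directions of a link share its capacity. The participants form a set $V$, consisting of a source $s$ and $n\ge1$ receivers. Each participant is attached to its own router, which we denote by the same letter. Its access link has an upload limit and a download limit, each rational or infinite.

An overlay link $(u,v)$ carries traffic at rate $r_{uv}$, which may be split over any underlay paths from $u$ to $v$. Routers only forward. A path may cross the router of a third participant without using that participant's access link. We call $\boldsymbol r$ *routable* if all this traffic fits within the link capacities and access limits. Once the paths are fixed, these are linear constraints of the kind considered in [4].

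For a node set $S$, let $\delta(S)$ be the set of pairs with exactly one end in $S$. For a tree $T$, let $\delta_T(S)=\delta(S)\cap T$.

## III. Problem Statement

The broadcast rate of $\boldsymbol r$ is the minimum, over receivers $v$, of its minimum $s$–$v$ cut. Let $B$ be the largest rate of a routable $\boldsymbol r$, and assume $B>0$. By Edmonds' theorem [1], an optimal $\boldsymbol r$ can be taken to be a combination of spanning arborescences of total weight $B$. Then each receiver has incoming rate exactly $B$, and the source has none.

Let $B_{\rm acyc}$ be the largest rate of a routable $\boldsymbol r$ whose support is acyclic. We wish to bound $B/B_{\rm acyc}$.

Let $\lambda$ be the smallest capacity of an underlay cut separating $s$ from some receiver. No scheme exceeds rate $\lambda$, even if routers copy and code packets.

## IV. Problem Formulation and Justification

### A. Problem Formulation

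Fix an order $v_0=s,v_1,\dots,v_n$. An *ordered flow of value $z$* consists of a flow of value $z$ from $\{v_0,\dots,v_{i-1}\}$ to $v_i$ for each $i\ge1$. Its *load* on a link is the sum of these flows.

Decomposing the flows into paths gives an acyclic overlay of rate $z$. Indeed, the first node on the far side of any cut receives all of its $z$ units across that cut [4, Theorem 1]. Conversely, every acyclic overlay of rate $z$ contains an ordered flow of value $z$. For a given order the best $z$ is found by a linear program, so the problem is to choose the order.

The next theorem shows that a condition on cuts suffices.

**Theorem 1.** *There is an absolute constant $K\ge1$ with the following property. Let $c$ be nonnegative capacities on the unordered pairs of $V$. Let $T$ be any tree with node set $V$ such that*
$$|\delta_T(S)|\le c(\delta(S))\qquad\text{for all }S\subseteq V.\tag{1}$$
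*Order $V$ so that every node except the first has an earlier neighbor in $T$. Then there is an ordered flow of value $1$ with load at most $Kc$.*

By linear programming duality, it suffices to prove
$$\sum_{i\ge1}\min_{j<i}d(v_i,v_j)\le KW,\qquad W=\sum_e c_e\,d(e),\tag{2}$$
for every shortest-path distance $d$ arising from nonnegative lengths on the support of $c$. By continuity we may take the lengths positive, so that $d$ is a metric. The left side is the cost of the greedy online Steiner tree. For a general order it can be $\Theta(\log n)$ times the minimum spanning tree length [12].

Fix $d$. We use two facts.

- Applying (1) to the level sets of a 1-Lipschitz function $\varphi$ and integrating gives
$$\sum_{uv\in T}|\varphi(u)-\varphi(v)|\le W.\tag{3}$$
- The minimum spanning tree of $(V,d)$ has length at most $2W$. Indeed, if the pairs shorter than $h$ form $q(h)\ge2$ components, then by (1) the remaining pairs have capacity at least $q(h)/2$. The tree has length $\int_0^\infty(q(h)-1)\,dh$.

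A *scale* is a number $2^j$ with $j\in\mathbb Z$. A set is *$R$-separated* if its points are pairwise at distance at least $R$. A *jump* is an ordered pair $(v,u)$ with $uv\in T$. Its *base* is $v$ and its *length* is $d(v,u)$. Let $\nu(R)$ be the largest size of an $R$-separated set of bases of jumps of length at least $R$, and put
$$\Gamma=\sum_{R\text{ a scale}}R\,\nu(R)<\infty .$$

The nodes whose term in (2) lies in $[R,2R)$ are $R$-separated. Each is the base of a jump of length at least $R$, leading to its earlier neighbor. So the left side of (2) is at most $2\Gamma$, and Theorem 1 follows from the next statement.

**Proposition 1.** *Under (1), $\Gamma\le CW$ for an absolute constant $C$.*

Here is the idea. A short connected set looks like a line at most places and scales. We construct one Lipschitz function whose slope along these lines is bounded away from zero, so that (3) pays for jumps along them. The difficulty is a jump much longer than the scale at which it is counted, since it meets many scales at which straightness could fail. But most such jumps occur in large bundles, and by (1) bundles of size $t$ can be covered by a forest of length only $O((W+\Gamma)/t)$. We follow each jump through a sequence of ever shorter forests.

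### B. Geometric Tools

Embed $(V,d)$ isometrically in $\ell_\infty^V$, and write $N(x,R)$ for the closed ball of radius $R$ about $x$. A *skeleton* $Y$ is a finite union of segments, with total length $|Y|$. Let $Y\langle R\rangle$ be the union of its connected components of diameter at least $R$. A point is *$R$-anchored in $Y$* if some point of $Y\langle R\rangle$, called its *anchor*, lies within distance $R$ of it.

We first build the short forests, using the primal-dual method of Goemans and Williamson [13].

**Lemma 1.** *For each power of two $t\ge1$ there is a skeleton $F_t$, drawn from a forest on $V$, with $|F_t|\le2(W+\Gamma)/t$ and*
$$\sum_R R\,\mu_t(R)\le t^2\Gamma .$$
*Here $\mu_t(R)$ counts the jumps of length at least $2R$ whose base is not $R$-anchored in $F_t$.*

*Proof.* At scale $R$, consider only jumps of length at least $2R$. Call a base $x$ *heavy* if at least $t$ of these jumps have their base at distance less than $R/t$ from $x$, and *light* otherwise. A maximal $(R/t)$-separated set of light bases has at most $\nu(R/t)$ points. Hence at most $t\nu(R/t)$ jumps have a light base. Since $\sum_R Rt\,\nu(R/t)=t^2\Gamma$, it suffices to anchor the heavy bases.

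At each scale choose a maximal $R$-separated set of heavy bases, called *centers*. There are at most $\nu(R)$. Let $R_x$ be the largest scale at which $x$ is a center, or $0$ if there is none. Call $S\subseteq V$ *deficient* if $\operatorname{diam}S<\max_{x\in S}R_x$. A forest with no deficient component anchors all heavy bases.

For each center $x$, take $t$ jumps $(v,u)$ that make it heavy at scale $R_x$, and add one unit of capacity to each pair $xv$. The resulting capacities $c'$ satisfy
$$\sum_e c'_e\,d(e)\le W+\sum_xR_x\le W+\Gamma .$$
Suppose $x\in S$ and $\operatorname{diam}S<R_x$. The far ends $u$ of these $t$ jumps lie outside $S$, so for each jump either $xv$ or $vu$ leaves $S$. By (1), $c'(\delta(S))\ge t$ for every deficient $S$. In particular, $V$ is not deficient.

Start with the empty forest and variables $y_S=0$. Raise $y_S$ at unit speed on every deficient component. Whenever a pair $e$ joining two components satisfies $\sum_{S:e\in\delta(S)}y_S=d(e)$, add it. Stop when no component is deficient. Then examine the edges in reverse order, and delete each one whose removal creates no deficient component. Let $F_t$ be the result. Since $\sum_{S:e\in\delta(S)}y_S\le d(e)$ for every pair, we have $t\sum_Sy_S\le W+\Gamma$.

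It remains to show $|F_t|\le2\sum_Sy_S$. Fix a moment of the growth phase, contract the current components, and consider the edges of $F_t$ added later. They form a forest. A union of nondeficient sets is nondeficient, so by the deletion rule, removing any edge of this forest creates a deficient component.

Consequently each nontrivial tree of this forest contains a deficient node. It also has at most two nondeficient leaves. To see this, fix two points that realize the diameter of the union of its nodes. A nondeficient leaf containing neither point could be cut off.

If the tree has $i$ deficient nodes and $j$ others, the degrees of the deficient nodes therefore sum to at most $2(i+j-1)-(2j-2)=2i$. Integrating over time gives
$$|F_t|\le\sum_Sy_S\,|\delta(S)\cap F_t|\le2\sum_Sy_S.\qquad\blacksquare$$

Next we construct a function that has a steep pair of points near every location, at every relevant scale.

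**Lemma 2.** *Let $Y$ be a connected skeleton and $R_{\min}>0$. There is a 1-Lipschitz $\varphi:Y\to\mathbb R$ such that, for all $y\in Y$ and $R_{\min}\le R\le\operatorname{diam}(Y)/4000$, some $p,q\in Y\cap N(y,12000R)$ satisfy*
$$d(p,q)\ge R,\qquad|\varphi(p)-\varphi(q)|\ge d(p,q)/54 .$$

*Proof.* Start with $\psi=0$. Let $\sigma$ run downward through the powers of $100$ in $[9R_{\min},\operatorname{diam}(Y)/4]$. We maintain that, after step $\sigma$, the function $\psi$ is 1-Lipschitz on pairs at distance at most $\sigma$.

At step $\sigma$ choose a maximal $10\sigma$-separated subset of $Y$. The balls $Y\cap N(x,3\sigma)$ around its points are disjoint. On each such ball where $\psi$ oscillates by at most $\sigma/2$, replace $\psi$ by
$$\max\{\psi,\ \psi(x)+\sigma-d(x,\cdot)\}.$$
By the previous invariant, this raises values by at most $\sigma$. It changes nothing at distance $3\sigma/2$ or more from $x$. A pair at distance at most $\sigma$ is therefore either unchanged or contained in one ball, so the invariant holds.

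The set $Y$ has a point at distance $2\sigma$ from $x$. Hence $\psi$ now oscillates by at least $\sigma/2$ on every chosen ball. Later steps add between $0$ and $\sigma/99$ in total, so the final oscillation exceeds $\sigma/3$.

For a pair at distance $h$, the steps with $\sigma\ge h$ keep the difference of values at most $h$. The remaining steps change it by at most $100h/99$. Thus $\varphi=\psi/3$ is 1-Lipschitz.

Given $y$ and $R$, take $\sigma\in[9R,900R)$ and a chosen point $x$ within $10\sigma$ of $y$. Its ball contains $p,q$ with $|\varphi(p)-\varphi(q)|\ge\sigma/9\ge R$ and $d(p,q)\le6\sigma$. $\blacksquare$

The *bend* of three points in a metric space is the sum of the two shorter sides minus the longest side. The next lemma says that large bends are rare. It is a weak form of Jones's traveling salesman inequality [14], whose version for doubling metric spaces is due to David and Schul [15]. Our spaces need not be doubling, so we give a direct proof.

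**Lemma 3.** *Let $Z$ be a finite metric space with a spanning tree of length $M$, and let $\Lambda\ge1\ge\varepsilon>0$. For each scale $R$, let $P_R\subseteq Z$ be $R$-separated. Suppose each $x\in P_R$ has a triple of bend greater than $\varepsilon R$ within distance $\Lambda R$ of it. Then*
$$\sum_RR\,|P_R|=O\big((\Lambda/\varepsilon)^2M\big).$$

*Proof.* Embed $Z$ isometrically in a normed space. Consider finite metric trees with 1-Lipschitz maps into that space. Let $M(h)$ be the infimum length of such a tree whose image comes within $h$ of every point of $Z$. Then $M(h)$ is nonincreasing and at most $M$.

Fix $R$ with $P_R\ne\emptyset$, and put $\eta=\varepsilon R/20$ and $L=2\Lambda R$. We show that
$$M(\eta)-M(5\Lambda R)\ge\eta|P_R|/(51\Lambda).\tag{4}$$
The lemma follows by splitting the scales into $\lceil\log_2(100\Lambda/\varepsilon)\rceil$ residue classes, in each of which (4) telescopes.

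*Pruning.* Take a tree that comes within $\eta$ of every point of $Z$. Let $\tau$ be a minimal closed subtree that is within tree distance $\eta$ of all of it. For $z\in Z$ choose $z'\in\tau$ with image within $2\eta$ of $z$. The subtree is not a point, because $\operatorname{diam}Z>\varepsilon R$.

Let $\tau$ have $j$ leaves. By minimality, a path of length $\eta$ was removed at each leaf, so pruning saved at least $j\eta$. The degrees of the branch points of $\tau$ sum to at most $3j$.

*Choosing arcs.* The points $x'$, for $x\in P_R$, are at least $R/2$ apart. Those within tree distance $L$ of a branch point lie on at most $3j$ arcs of length at most $L$. So there are at most $15\Lambda j$ of them.

Let $J$ count the others. For each of these, the tree ball $I_x$ of radius $L$ about $x'$ is an arc without branch points. It meets at most $17\Lambda$ such arcs, including itself. Select at least $J/(17\Lambda)$ disjoint arcs.

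If the triple of a selected $x$ contains a point $y$ with $y'\notin I_x$, fix one such $y'$ as the *target* of $x$. Each target lies in at most one selected arc, and a digraph of out-degree at most one is 3-colorable. We can therefore keep at least $J/(51\Lambda)$ arcs so that none contains the target of a kept arc.

*Shortening.* Process the kept arcs one at a time.

- If $x$ has a target $y'$, add the segment $x'y'$, of length at most $\Lambda R+4\eta\le L-\eta$. Delete the open half of $I_x$ that leads toward $y'$ in the current tree. This half has length $L$.
- Otherwise the three points $y'$ lie on $I_x$. They still have bend greater than $\varepsilon R-12\eta\ge\eta$ in the normed space. Replace the subarc between the two outer points by a segment.

Each operation leaves a tree, saves at least $\eta$, and does not touch the other kept arcs or delete a target. Every deleted point is within $2L$ of a retained point. So the final tree comes within $2\eta+2L\le5\Lambda R$ of all of $Z$. The total saving is at least $\eta(j+J/(51\Lambda))$, and $|P_R|\le15\Lambda j+J$. This proves (4). $\blacksquare$

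As is usual in quantitative differentiation, we apply this to the graph of a function. For a 1-Lipschitz $\varphi$ on a skeleton $Y$, set
$$w(p,q)=\big(d(p,q),\,|\varphi(p)-\varphi(q)|\big)\in\mathbb R^2,\qquad\tilde d(p,q)=\|w(p,q)\|_2 .$$
Then $\tilde d$ is a metric and $d\le\tilde d\le\sqrt2\,d$. Let $\theta(p,q)$ be the angle between $w(p,q)$ and the first axis. From now on bends are measured in $\tilde d$. Balls, lengths and separation still refer to $d$.

**Lemma 4.** *Let $\Lambda\ge1\ge\varepsilon>0$.*

*(a) Let $Y'\subseteq Y$ be a skeleton. For finitely many scales $R$, let $P_R\subseteq Y'\langle R\rangle$ be $R$-separated. Suppose that for each $x\in P_R$ the set $Y'\langle R\rangle\cap N(x,\Lambda R)$ contains a triple of bend greater than $\varepsilon R$. Then $\sum_RR|P_R|=O(\Lambda^3\varepsilon^{-2}|Y'|)$.*

*(b) If every triple in $Z\subseteq Y$ has bend at most $\varepsilon R$, then any two pairs in $Z$, each of length at least $R/2$, have angles differing by at most $14\sqrt\varepsilon$.*

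*Proof.* (a) Call two components of $Y'$ adjacent if their distance is at most $\Lambda$ times the smaller diameter. Take a rooted spanning forest of this adjacency graph and draw its edges as shortest segments. Charging each segment to its child component shows that the added length is at most $\Lambda|Y'|$.

Each $x$ is now connected to its triple. In each resulting connected piece, traversing every segment twice gives a path through the relevant points whose $\tilde d$-length is at most three times the length of the piece. Apply Lemma 3 to each piece, in the metric $\tilde d$ and with $2\Lambda$ in place of $\Lambda$.

(b) Consider a triple $p,y,q$ whose longest $\tilde d$-side is $pq$. Coordinatewise, $w(p,q)\le w(p,y)+w(y,q)$. Taking the inner product with the unit vector along $w(p,q)$ gives
$$\sum_{e\in\{py,\,yq\}}\tilde d(e)\big(1-\cos(\theta(e)-\theta(p,q))\big)\le\varepsilon R .$$
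Since $1-\cos x\ge x^2/3$ for $|x|\le\pi/2$, every side of length at least $R/4$ has angle within $\sqrt{12\varepsilon}$ of $\theta(p,q)$. Any two such sides thus differ by at most $7\sqrt\varepsilon$.

Given pairs $pq$ and $p'q'$ as in the statement, we may assume $d(p,p')\ge R/4$. Compare both pairs with $pp'$. $\blacksquare$

### C. Formulation Justification

*Proof of Proposition 1.* Put
$$b=2^{15},\qquad a=2b^2,\qquad\varepsilon_k=4^{-k-12}.$$
An absolute integer $k_0\ge0$ is chosen at the end.

**Items.** Let $\rho_0$ be the largest scale not exceeding the smallest distance in $V$. For each scale $\rho\ge\rho_0$, choose $\nu(\rho)$ jumps of length at least $\rho$ with $\rho$-separated bases. Each such choice $(\rho,v,u)$ is an *item* of *weight* $\rho$. Since $\nu$ is constant on scales at most $\rho_0$, the total weight is at least $\Gamma/2$.

For an item, write $R_k=a^{k-1}\rho$, and define its *depth* $m\ge0$ by $R_{m+1}\le d(v,u)<R_{m+2}$. There are finitely many items, so choose $k_1>k_0$ exceeding every depth.

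**Skeletons.** For $k_0<k\le k_1$, let $Y_k$ be the union of the skeletons $F_{b^j}$ of Lemma 1 over $k\le j\le k_1$. Let $Y$ be the union of $Y_{k_0+1}$ and a minimum spanning tree of $V$. Put $Y_k=Y$ for $0\le k\le k_0$. These skeletons are nested, $Y$ is connected, and
$$|Y_k|\le4(W+\Gamma)b^{-k}\quad(k>k_0),\qquad|Y|\le2W+4(W+\Gamma)b^{-k_0}.\tag{5}$$
Take $\varphi$ on $Y$ from Lemma 2, with $R_{\min}=\rho_0/a$.

**Tests.** An item goes through stages $k=0,\dots,m$. At stage $k$ it takes two tests, in this order.

- **(A)** Both $v$ and $u$ are $R_k$-anchored in $Y_k$.
- **(S)** Every triple in $Z_k=Y_k\langle R_k\rangle\cap N(v,2R_{k+2})$ has bend at most $\varepsilon_kR_k$.

The item is dropped at the first test that it fails. Test (A) always succeeds for $k\le k_0$.

**Step 1: the slope persists.** We claim that if an item passes stage $k$, then
$$|\varphi(p)-\varphi(q)|\ge d(p,q)/100\quad\text{for all }p,q\in Z_k\text{ with }d(p,q)\ge R_k/2.\tag{6}$$

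At stage $0$, Lemma 2 supplies a pair in $Z_0$ of length at least $R_0$ and angle at least $\arctan(1/54)>1/55$.

At a stage $k\ge1$, let $p$ be an anchor of $v$. Its component in $Y_k$ contains a point $q$ with $d(p,q)=R_k/2$. This pair lies in both $Z_{k-1}$ and $Z_k$, so it carries the angle bound from one stage to the next.

By Lemma 4(b), stage $k$ loses at most $14\sqrt{\varepsilon_k}$ in angle. The losses sum to at most $28\cdot2^{-12}<1/55-1/100$. Since $\tan\theta\ge\theta$, this proves (6).

**Step 2: items that are never dropped.** Let such an item have length $h=d(v,u)$. At stage $m$ its ends have anchors in $Z_m$, each within $R_m\le h/a$. By (6),
$$|\varphi(v)-\varphi(u)|\ge\frac{h-2h/a}{100}-\frac{2h}{a}\ge\frac h{200}.$$
A jump of length $h$ occurs in items of total weight at most $2h$, and each edge of $T$ gives two jumps. By (3), these items weigh at most $800W$ in total.

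**Step 3: items cannot crowd together.** Consider items of one scale $\rho$ that all reach stage $k$ and whose bases form a set of diameter at most $6R_k$. We claim that there are at most $(700a)^k$ of them.

For $k=0$ this holds because $6R_0<\rho$. Now consider such a family at stage $k+1$. The stage-$k$ anchors of its bases form a set of diameter at most $7R_{k+1}$. They all lie in the set $Z_k$ of any one member of the family.

Cover their $\varphi$-values by $700a$ intervals of length $R_k/100$. By (6), anchors with values in the same interval are within $R_k$ of each other. The corresponding bases are within $3R_k$ of each other. Induction proves the claim.

**Step 4: items dropped by (S).** Fix $k$. At each scale $\rho$, choose a maximal $3R_k$-separated subset of the bases of the items dropped by (S) at stage $k$. By Step 3, each chosen base accounts for at most $(700a)^k$ items.

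The anchors of the chosen bases are $R_k$-separated. Each has a triple in $Y_k\langle R_k\rangle$ of bend greater than $\varepsilon_kR_k$ within distance $3a^2R_k$. Apply Lemma 4(a) with $\Lambda=3a^2$, and recall that $\rho=a^{1-k}R_k$. The weight dropped at this stage is at most
$$a^{1-k}(700a)^k\cdot O(16^k)\,|Y_k|\le C_0(b/2)^k|Y_k|,$$
because $700\cdot16<b/2$. The constant $C_0$ is absolute and does not depend on $k_0$. Summing over $k$ and using (5) bounds the weight dropped by (S) by
$$4C_0b^{k_0}W+12C_0\,2^{-k_0}(W+\Gamma).$$

**Step 5: items dropped by (A).** Suppose an item fails (A) at a stage $k>k_0$, and put $t=b^k$. Its length is at least $2R_k$, and $F_t\subseteq Y_k$. So $(v,u)$ or $(u,v)$ is counted by $\mu_t(R_k)$. By Lemma 1, the weight dropped at this stage is at most
$$2a^{1-k}b^{2k}\,\Gamma=2a\,2^{-k}\Gamma .$$
The sum over $k>k_0$ is at most $2a\,2^{-k_0}\Gamma$.

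**Conclusion.** Steps 2, 4 and 5 account for all items, so
$$\Gamma/2\le\big(800+4C_0b^{k_0}+12C_0\big)W+(12C_0+2a)\,2^{-k_0}\,\Gamma .$$
Choose $k_0$ so that the coefficient of $\Gamma$ on the right is at most $1/4$. Since $\Gamma$ is finite, $\Gamma=O(W)$. This proves Proposition 1, and with it Theorem 1. $\blacksquare$

## V. Algorithm Design

### A. Undirected Underlays

We use two known results.

**Splitting off** (Lovász [16]). In an Eulerian multigraph, the edges at any node $x$ can be paired, and each pair $ux,xv$ replaced by $uv$, without lowering the edge connectivity between any two other nodes.

**Thin trees** [9], [10]. There is an absolute constant $\alpha\ge1$ such that every $k$-edge-connected loopless multigraph $H$ has a spanning tree $T$ with $|\delta_T(S)|\le(\alpha/k)|\delta_H(S)|$ for all $S$. Such a tree can be found in polynomial time, even with multiplicities given in binary. These two papers are preprints. The existence statement with $\alpha=\mathrm{poly}(\log\log|V(H)|)$ is [8, Corollary 1.8].

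**Proposition 2.** *Let an undirected graph have rational capacities $w$. Let $X\ni s$ be a set of nodes such that every cut separating two of them has capacity at least $\omega>0$. Then some order of $X$ starting at $s$ admits an ordered flow of value $\omega/(\alpha K)$ with load at most $w$.*

*Proof.* Scale the capacities to even integers, split off all nodes outside $X$, and scale back. This gives a weighted graph $H$ on $X$ that is routable in $w$ and has all cuts at least $\omega$. A thin tree of $H$ satisfies (1) with $c=\alpha H/\omega$. List its nodes in breadth-first order from $s$, apply Theorem 1, and multiply the flow by $\omega/(\alpha K)$. $\blacksquare$

With access limits, some participants may be unable to relay. We therefore order the strong uploaders first and serve the others afterwards.

**Theorem 2.** *On every undirected underlay, with free choice of routes and arbitrary access limits,*
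$$B_{\rm acyc}\ge B/(8\alpha K).$$
*Without access limits, $B_{\rm acyc}\ge\lambda/(\alpha K)$. Overlays attaining these bounds can be computed in polynomial time.*

*Proof.* The second bound is Proposition 2 applied to the underlay, with $X=V$.

For the first, normalize $B=1$. Take a rational optimal $\boldsymbol r$ in which each receiver has incoming rate $1$ and the source has none. Let $o(v)$ be the outgoing rate of $v$, and let $X=\{v:o(v)\ge1/2\}$. Then $s\in X$.

The undirected capacities $w_{uv}=r_{uv}+r_{vu}$ are routable in the underlay links and have all cuts at least $1$. Proposition 2 gives an ordered flow on $X$ of value $1/(\alpha K)$ within $w$. The paths starting at $v\in X$ carry at most the weighted degree of $v$, which is at most $o(v)+1\le3o(v)$.

For $S\subseteq V\setminus X$, the rate of $\boldsymbol r$ entering $S$ is at least
$$|S|-\sum_{v\in S}o(v)\ge|S|/2 .$$
By the max-flow min-cut theorem, a flow within $\boldsymbol r$ delivers $1/2$ from $X$ to every node outside $X$ simultaneously. Its paths starting at $v$ carry at most $o(v)$.

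Place $V\setminus X$ after $X$, and take one quarter of each flow. Turn each path into a single connection by concatenating the underlay routes of its edges. The total load is at most $w$, the upload of each $v\in X$ is at most $o(v)$, the other nodes upload nothing, and each download is at most $1$. The overlay is therefore routable, and its rate is at least $1/(8\alpha K)$.

Finally, $\boldsymbol r$, a routable $H$ with the required cuts, and the best flow for the chosen order are solutions of polynomial-size linear programs. The thin tree is supplied by [10]. $\blacksquare$

The resulting overlay, with its routes fixed, is a valid input to the per-neighbor algorithm of [4]. Theorem 2 also covers full-duplex links with equal capacity in both directions, with a further factor of two. Such an underlay lies between the undirected underlays with the same capacities and with doubled capacities.

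### B. Directed Underlays

Call rational arc weights $x$ *rooted* if every nonempty set of receivers has entering weight at least $1$.

Suppose $x$ is rooted and a receiver $v$ has in-weight at least its out-weight. Then $v$ can be *split off*: all its outgoing weight is paired with an equal incoming weight, and the resulting shortcuts leave rooted weights on the other nodes. This is a known consequence (see [18]) of Mader's theorem [17]. That theorem states that a node with equal in- and out-degree can be split off completely while preserving $k$-arc-connectivity among the other nodes. To apply it, first scale to integers. Then add $k$ arcs from each other receiver to $s$, where $k$ is the scaling factor, and balance $v$ by arcs to $s$. After splitting, discard all arcs entering $s$.

A receiver that forwards noticeably less than it receives can be removed at no cost. If there is no such receiver, a constant fraction of the receivers are nearly balanced and can be removed together.

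**Theorem 3.** *On every directed underlay, with free choice of routes and arbitrary access limits,*
$$B_{\rm acyc}\ge B/(82\ln n+11).$$

*Proof.* Fix a rational $0<\gamma\le1/2$. We prove the following by induction on the number $m$ of receivers. If $x$ is rooted and $m<(8/7)^j$ for an integer $j\ge0$, then some order admits an ordered flow of value $\gamma$ with load at most $(1+4\gamma)^jx$.

The case $m=0$ is trivial. Otherwise, by Edmonds' theorem we may reduce $x$ so that each receiver has in-weight exactly $1$ and $s$ has none.

*Case 1: some receiver $v$ has out-weight at most $1-\gamma$.* Splitting off $v$ leaves at least $\gamma$ of its incoming weight unused. Place $v$ last, serve it over that weight, and apply induction to the rest with the same $j$.

*Case 2: every receiver has out-weight above $1-\gamma$.* These out-weights sum to at most $m$, so at least $m/2$ of them are at most $1+\gamma$. Select each such receiver independently with probability $1/2$. By symmetry, a selected receiver gets at least half its in-weight from unselected nodes with probability at least $1/2$. Hence there is a set $P$ of at least $m/8$ receivers, each with out-weight at most $1+\gamma$ and with in-weight at least $1/2$ from outside $P$.

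Place $P$ last, and serve it with load at most $2\gamma x$ on those incoming arcs. Now multiply the weights of the same arcs by $1+2\gamma$. Every node of $P$ then has in-weight at least its out-weight, and splitting off one node preserves this for the others. Split off all of $P$ and apply induction with $j-1$. The total load is at most
$$\big[2\gamma+(1+2\gamma)(1+4\gamma)^{j-1}\big]x\le(1+4\gamma)^jx .$$

Apply the claim to $x=\boldsymbol r/B$ for an optimal $\boldsymbol r$, with $j=\lfloor\log_{8/7}n\rfloor+1$ and $\gamma=1/(4j)$. Since $(1+4\gamma)^j\le e$, we obtain an ordered flow of value $B/(4ej)$ with load at most $\boldsymbol r$. Concatenating routes as before respects all link and access constraints. $\blacksquare$

The same proof applies to undirected underlays, where it gives a much better explicit bound than Theorem 2 at any realistic size. We do not know whether the logarithm is necessary on directed underlays.

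## VI. Examples

In these examples every underlay node is a participant, and there are no access limits.

**Route choice is necessary.** Take the complete undirected graph on $n+1$ nodes with unit capacities. A uniform mixture of spanning trees gives $B=(n+1)/2$. If each connection must use the direct link, the first receiver of an acyclic overlay gets rate at most $1$.

**Some loss is unavoidable.** On the same graph with free routing, $v_i$ gets at most $i$ units over single links. Every other unit uses at least two links. An acyclic overlay of rate $z$ therefore satisfies
$$\sum_{i=1}^n\big(z+(z-i)^+\big)\le n(n+1)/2 .$$
This gives $z\le(\sqrt2-1+o(1))n$, so $B/B_{\rm acyc}\ge(1+\sqrt2)/2-o(1)$.

**Many parents are necessary.** The graphs of Lubotzky, Phillips and Sarnak [19] give infinitely many connected Cayley graphs on $n+1$ nodes with degree $\Delta=\Theta(\log n)$ and girth $g=\Omega(\log n/\log\log n)$. Give their links unit capacity. A connected vertex-transitive graph has edge connectivity equal to its degree, so sending $1/2$ in each direction of each link shows $B\ge\Delta/2$.

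Consider an overlay of rate $z$ in which each receiver has at most $D$ parents. Two nodes are joined by at most one path shorter than $g/2$, and that path carries at most one unit. Each receiver thus gets at least $z-D$ units over paths of length at least $g/2$. Comparing with the total capacity gives
$$n(z-D)\,g/2\le(n+1)\Delta/2,\qquad\text{so}\qquad z\le D+2\Delta/g .$$
For fixed $D$, the loss is $\Omega(\log n/\log\log n)$. In particular, the thin tree in Proposition 2 can fix the order of the participants, but it cannot in general serve as the overlay.
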